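\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{conditionM}{Condition (M)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bfem}{\hat{\bm{\beta}}_{\mathrm{FEM}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of asymptotic normality for generalized linear models under distribution uncertainty}
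\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Yang recently proposed a Firth-corrected EM estimator for generalized linear models whose intercept varies over an unknown interval. Their main theorem states that, with $T$ windows of $n_0$ observations and $T=o(n_0^3)$, the estimated regression coefficients are asymptotically normal and correctly centered. We give a short, elementary proof for this whole range of $T$. Monotonicity of the mean function locates all the parameters at once, and one Taylor expansion of the corrected residuals reduces the incidental parameter bias to three moments of a sample mean. Neither profiling nor concavity of the penalized likelihood is needed. Their two consistency theorems follow by the same means. We make explicit a moment condition of the kind that the original proofs use tacitly. It is automatic for linear, logistic and Poisson regression, and an example shows that the theorem is false if it is simply omitted.
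\end{abstract}

\section{Introduction}

A generalized linear model (GLM; \citealp{mccullagh1989}) with one intercept is misspecified when the baseline level of the response shifts within the sample. Motivated by sublinear expectation \citep{peng2019}, \citet{li2026a} let the intercept of a linear regression range over an unknown interval, and fitted a separate intercept in each of $T$ windows of $n_0$ observations. With a nonlinear link, this leads to the incidental parameters problem of \citet{neyman1948}. \citet{li2026b} therefore added a penalty of the type of \citet{firth1993} for each window, and called their method Firth-corrected Expectation-Maximization with Moving Block (FEMMB). Their main result, Theorem~2, is the asymptotic normality of the coefficient estimator $\bfem$ when $T=o(n_0^3)$.

This growth condition is familiar from stratified models. \citet{sartori2003} showed that modifying the profile likelihood extends the range of the usual normal approximations from $T=o(n_0)$ to $T=o(n_0^3)$; see also \citet{bellio2023}. \citet{lunardon2018}, whose work is closest to the present setting, showed that Firth's adjustment likewise reduces the sensitivity to incidental parameters. Other corrections were studied by \citet{li2003} and \citet{hahn2004}. The usual route to such results is to solve for the nuisance parameters and expand the profile score. \citet{li2026b} take this route. They use concavity of the penalized likelihood, the implicit function theorem, stochastic equicontinuity, a uniform law of large numbers and a consistency theorem for Z-estimators, followed by a limit for the profile Jacobian and a perturbation expansion of the intercepts.

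Our proof works directly with the first-order conditions at the estimator. First, because the mean function is increasing, these conditions bound the errors in the coefficients and in all $T$ intercepts by window averages of the noise. Second, we expand the corrected residual once. In a window with intercept error $\delta$, centering the covariates removes the leading term in $\delta$, and squaring the intercept equation eliminates $\delta^2$. What is left is a cubic polynomial in the window mean of the noise, whose expectation is known exactly. The only tools are Taylor's formula, elementary moment inequalities and Lyapunov's central limit theorem. The argument applies to every stationary point, so uniqueness never has to be established.

The ingredients are classical, and the contribution is the short way of combining them. Writing Firth's correction as a change of residuals goes back to \citet{firth1993} and \citet{kosmidis2009}. Its cancellation of the quadratic term is Firth's idea and also drives the proof of \citet{li2026b}. The centering is the usual orthogonalization \citep{cox1987}, and the centered square of the nuisance score is familiar from projected scores \citep{waterman1996}. Our first step is in the spirit of the convexity arguments of \citet{hjort1993}.

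One qualification concerns the statement itself. \citet{li2026b} treat the integrability of the derivatives of the cumulant function as a consequence of sub-Gaussian covariates. This is correct for linear, logistic and Poisson regression, where we obtain their theorems under exactly their assumptions. For an arbitrary exponential family it is not correct, and the theorem as printed can fail (Proposition~\ref{prop:counter}). We therefore state the required integrability as Condition~(M).

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are given in the Appendix, and use no result of \citet{li2026b}.

\section{Background and model setup}\label{sec:model}

\subsection{Exponential families}

Consider the densities
\begin{equation}\label{eq:family}
f(y;\theta,\phi)=\exp\Bigl(\frac{y\theta-b(\theta)}{a(\phi)}+c(y,\phi)\Bigr),\qquad \theta\in\R,
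\end{equation}
with fixed dispersion $\sigma^2=a(\phi)>0$. If $Y$ has density \eqref{eq:family}, then
\begin{equation}\label{eq:cgf}
\log\E\exp\Bigl(\frac{s\{Y-b'(\theta)\}}{\sigma^2}\Bigr)=\frac{b(\theta+s)-b(\theta)-sb'(\theta)}{\sigma^2}.
\end{equation}
Hence $b$ is infinitely differentiable, $Y$ has mean $b'(\theta)$, and its cumulant of order $d\ge2$ is $\sigma^{2d-2}b^{(d)}(\theta)$.

\subsection{The model with an uncertain intercept}

We observe independent pairs $(\x_i,y_i)\in\R^p\times\R$, $1\le i\le n$. Given $\x_i$, the response has density \eqref{eq:family} with canonical parameter
$$
\theta_i=\x_i^\top\bb_0+\nu_i .
$$
The targets are $\bb_0$ and the endpoints of a fixed bounded interval $[\underline{\beta}_0,\overline{\beta}_0]$ over which the intercepts $\nu_i$ range. Assumptions and theorems are numbered as in \citet{li2026b}.

\begin{assumption}\label{as:groups}
The indices split into $k$ consecutive groups of sizes $n_1,\dots,n_k$, on each of which $\nu_i$ is a nonrandom constant. The smallest of these constants is $\underline{\beta}_0$ and the largest is $\overline{\beta}_0$. The groups and their constants are unknown and may change with $n$.
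\end{assumption}

\section{Methodology}\label{sec:method}

\subsection{Penalized likelihood}

Let $n=n_0T$, and cut the indices into consecutive windows $\cI_1,\dots,\cI_T$ of size $n_0$. For any sequence $(g_i)$, write
$$
\av{g}_j=\frac1{n_0}\sum_{i\in\cI_j}g_i,\qquad\text{and put}\qquad \tau=\frac{\sigma^2}{n_0}.
$$
Give window $j$ the intercept $a_j$. Up to an additive term free of the parameters, the penalized log-likelihood of \citet{li2026b} is
\begin{equation}\label{eq:pl}
\tilde l(\bb,\ba)=\sum_{j=1}^T\Bigl\{\frac1\tau\av{y(\x^\top\bb+a_j)-b(\x^\top\bb+a_j)}_j+\frac12\log\av{b''(\x^\top\bb+a_j)}_j\Bigr\}.
\end{equation}
Its domain is $\cB\times\cA^T$, where $\cB\subset\R^p$ and $\cA$ is a fixed compact interval whose interior contains $[\underline{\beta}_0,\overline{\beta}_0]$.

\subsection{The FEMMB estimators}

\noindent\textbf{Step 1. The coefficients.}
The Firth-corrected EM algorithm maximizes $\tilde l$ alternately over $\ba$ and over $\bb$. \citet[Proposition~2]{li2026b} identify the estimator with the global maximizer of $\tilde l$ on $\cB\times\cA^T$. More generally, we let $(\bfem,\hat\ba)$ be any measurably chosen \emph{stationary point}, that is, a point of $\cB\times\cA^T$ at which
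\begin{equation}\label{eq:stat}
(\bfem-\bb)^\top\frac{\partial\tilde l}{\partial\bb}\ge0,\qquad
(\hat a_j-\alpha)\frac{\partial\tilde l}{\partial a_j}\ge0
\qquad(\bb\in\cB,\ \alpha\in\cA,\ 1\le j\le T).
\end{equation}
This covers every global maximizer and every root of the corrected score equations in the domain. It also covers every cluster point of the algorithm. Indeed, the values $\tilde l(\bb^{(s)},\ba^{(s)})$ increase to a limit that bounds both $\tilde l(\cdot,\ba^{(s)})$ and $\tilde l(\bb^{(s)},\cdot)$, so a cluster point maximizes $\tilde l$ in each argument separately.

\medskip
\noindent\textbf{Step 2. The bounds.}
Fix a block length $w$. For $1\le l\le n-w+1$, let $\hat\alpha_l$ be the zero of the decreasing function
$$
S_l(\alpha)=\sum_{i=l}^{l+w-1}\{y_i-b'(\x_i^\top\bfem+\alpha)\}.
$$
The bounds are estimated by $\hat{\underline{\beta}}_0=\min_l\hat\alpha_l$ and $\hat{\overline{\beta}}_0=\max_l\hat\alpha_l$.

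\section{Theory}\label{sec:theory}

The next five assumptions restate those of \citet{li2026b}.

\begin{assumption}\label{as:b}
The function $b''$ is positive on $\R$.
\end{assumption}

\begin{assumption}\label{as:B}
The set $\cB$ is a compact convex neighborhood of $\bb_0$.
\end{assumption}

\begin{assumption}\label{as:div}
Every group size is a multiple of $n_0$. Thus $\nu_i$ takes a single value $a_{j,0}$ on $\cI_j$.
\end{assumption}

\begin{assumption}\label{as:x}
The $\x_i$ are independent copies of a sub-Gaussian vector $\x$ with nonsingular covariance matrix.
\end{assumption}

\begin{assumption}\label{as:rate}
Both $n_0$ and $T$ tend to infinity, and $T=o(n_0^3)$.
\end{assumption}

The integrability discussed in the Introduction is the following.

\begin{conditionM}
For some $s_0>0$, all moments of the envelope
$$
V(\x)=1+\max\{b''(\x^\top\bb+\alpha+s):\bb\in\cB,\ \alpha\in\cA,\ |s|\le s_0\}
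$$
are finite.
\end{conditionM}

\begin{remark}
Condition (M) follows from Assumptions~\ref{as:B} and~\ref{as:x} whenever $b''(\theta)\le Ce^{C|\theta|}$, since then $V(\x)\le C'e^{C'\|\x\|}$. This includes linear, logistic and Poisson regression. It also holds for every family \eqref{eq:family} if $\x$ is bounded. \citet{li2026b} rely on bounds of this kind throughout. In the proof of their Theorem~3, for instance, they infer from sub-Gaussianity that such an envelope is integrable, and that $b''(\x^\top\bb+\alpha)\|\x\|$ satisfies moment bounds of every order uniformly in the parameters.
\end{remark}

We begin with consistency, which comes with a preliminary rate and with control of all the window intercepts.

\begin{theorem}[Consistency of $\bfem$]\label{thm:cons}
Under Assumptions~\ref{as:groups}--\ref{as:rate} and Condition~(M),
$$
\|\bfem-\bb_0\|=O_p(n_0^{-1/2})\qquad\text{and}\qquad\max_{1\le j\le T}|\hat a_j-a_{j,0}|\xrightarrow{P}0 .
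$$
\end{theorem}

For the main theorem, write $b_i''=b''(\theta_i)$, and similarly for the other derivatives. As in \citet{li2026b}, the statement presupposes the existence of the limit
$$
\J=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\Bigl(\E[b_i''\x_i\x_i^\top]-\frac{\E[b_i''\x_i]\,\E[b_i''\x_i]^\top}{\E[b_i'']}\Bigr).
$$
The summand is constant on each window, so this is also the average over windows.

\begin{theorem}[Asymptotic normality of $\bfem$]\label{thm:normal}
Under Assumptions~\ref{as:groups}--\ref{as:rate} and Condition~(M), the matrix $\J$ is positive definite and
$$
\sqrt n\,(\bfem-\bb_0)\xrightarrow{d}\mathcal N\bigl(\mathbf 0,a(\phi)\J^{-1}\bigr).
$$
\end{theorem}

The moving block estimators need a condition on the block length.

\begin{assumption}\label{as:w}
We have $n_0<w\le\min\{n_1,\dots,n_k\}$.
\end{assumption}

\citet{li2026b} also ask that $w/\log n\to\infty$, which already follows from $w>n_0$ and Assumption~\ref{as:rate}.

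\begin{theorem}[Consistency of the estimated bounds]\label{thm:bounds}
Under Assumptions~\ref{as:groups}--\ref{as:w} and Condition~(M), all the $\hat\alpha_l$ exist with probability tending to one, and
$$
\hat{\underline{\beta}}_0\xrightarrow{P}\underline{\beta}_0,\qquad \hat{\overline{\beta}}_0\xrightarrow{P}\overline{\beta}_0 .
$$
\end{theorem}

The last result plays no part in the proofs of the theorems. It shows that some restriction such as (M) is unavoidable for general $b$.

\begin{proposition}\label{prop:counter}
There is a model satisfying Assumptions~\ref{as:groups}--\ref{as:rate}, with a constant intercept, one standard normal covariate and $0<\J<\infty$, in which the global maximizer of $\tilde l$ is inconsistent for $\bb_0$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We derived the limit theory of FEMMB from the first-order conditions alone. The proof also shows where the growth condition comes from. Both the mean of the cubic term and the fourth-order Taylor remainder are of order $n_0^{-2}$, which is $o(n^{-1/2})$ exactly when $T=o(n_0^3)$.

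Two questions remain. Only finitely many moments of $V(\x)$ are used, and we have not determined how few suffice. It would also be useful to allow windows that contain a change point, which Assumption~\ref{as:div} excludes.

\appendix
\section{Proofs}

Constants $C$, and those implied by $O(\cdot)$, are nonrandom and do not depend on $i$, $j$ or $n$. Note that $n/n_0^4=T/n_0^3\to0$. Let $\X=(\x_1,\dots,\x_n)$ and $\eps_i=y_i-b'(\theta_i)$. Taking extrema over $(\bb,\alpha)\in\cB\times\cA$, put
$$
\lambda_i=\min_{\bb,\alpha}b''(\x_i^\top\bb+\alpha)>0,\qquad
M_i=(1+\|\x_i\|)^2\max_{2\le d\le5}\,\max_{\bb,\alpha}|b^{(d)}(\x_i^\top\bb+\alpha)| .
$$
We need two routine lemmas.

\begin{lemma}\label{lem:blocks}
Let $\xi_1,\dots,\xi_n$ be independent with $\E\xi_i^8\le C$, and let $m\ge n_0$. The average of $\xi_i-\E\xi_i$ over any $m$ consecutive indices has eighth moment $O(m^{-4})$, and the largest absolute value of these averages is $o_p(1)$.
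\end{lemma}

\begin{proof}
Expand the eighth power of the sum. A product in which some index occurs only once has mean zero, which leaves $O(m^4)$ bounded terms. Markov's inequality and a union bound give the second claim, because $n/m^4\to0$.
\end{proof}

\begin{lemma}\label{lem:design}
Each moment of $M_i$ and of $|\eps_i|$ is bounded uniformly in $i$ and $n$. For some constants $c_*,C>0$, the event $\cE_n$ on which
$$
\av{(1+\|\x\|)M}_j\le C,\qquad \av{\lambda(\x^\top\mathbf v+s)^2}_j\ge c_*(\|\mathbf v\|^2+s^2)
$$
for all $j$, $\mathbf v\in\R^p$ and $s\in\R$ has probability tending to one.
\end{lemma}

\begin{proof}
Fix $\x$, and let $\theta=\x^\top\bb+\alpha$ with $(\bb,\alpha)\in\cB\times\cA$. At $s=\pm s_0V(\x)^{-1/2}$, the right side of \eqref{eq:cgf} is at most $s_0^2/(2\sigma^2)$. Hence $\E|Y-b'(\theta)|^d\le C_dV(\x)^{d/2}$ for every $d$. Expressing cumulants through central moments gives $|b^{(d)}(\theta)|\le C_d'V(\x)^{d/2}$ for $d\ge2$. The first claim now follows from (M) and Assumption~\ref{as:x}.

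With $\tilde\x_i=(\x_i^\top,1)^\top$, the matrix $\E[\lambda_i\tilde\x_i\tilde\x_i^\top]$ is positive definite, since $\lambda_i>0$ and $\x$ is not supported on a hyperplane. For the second claim, apply Lemma~\ref{lem:blocks} to $(1+\|\x_i\|)M_i$ and to the entries of $\lambda_i\tilde\x_i\tilde\x_i^\top$.
\end{proof}

The event $\cE_n$ depends only on $\X$. On it, $\av{b''(\x^\top\bb+\alpha)}_j\ge c_*$ throughout $\cB\times\cA$. Write
$$
\h=\bfem-\bb_0,\qquad \delta_j=\hat a_j-a_{j,0},\qquad u_i=\x_i^\top\h+\delta_j\quad(i\in\cI_j),
$$
and define the corrected residuals
$$
r_i=y_i-b'(\theta_i+u_i)+\kappa_i,\qquad \kappa_i=\frac\tau2\,\frac{b'''(\theta_i+u_i)}{\av{b''(\theta+u)}_j}\quad(i\in\cI_j).
$$
Differentiating \eqref{eq:pl} shows that, at the estimator,
\begin{equation}\label{eq:score}
\tau\frac{\partial\tilde l}{\partial a_j}=\av{r}_j,\qquad \tau\frac{\partial\tilde l}{\partial\bb}=\sum_{j=1}^T\av{r\x}_j .
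\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $e_j=|\av{\eps}_j|+\|\av{\eps\x}_j\|+n_0^{-1/2}$. By the two lemmas,
\begin{equation}\label{eq:e}
\E e_j^d=O(n_0^{-d/2})\quad(1\le d\le8),\qquad \max_je_j=o_p(1).
\end{equation}
Work on $\cE_n$, where $|\kappa_i|\le C\tau M_i$. By the mean value theorem, $r_i=\eps_i+\kappa_i-\omega_iu_i$ with $\lambda_i\le\omega_i\le M_i$. Inserting the true parameters in \eqref{eq:stat} gives $\sum_j\av{ru}_j\ge0$ and $\av{r}_j\delta_j\ge0$. These inequalities yield, respectively,
\begin{gather*}
c_*\sum_j(\|\h\|^2+\delta_j^2)\le\sum_j\av{\omega u^2}_j\le\sum_j\av{(\eps+\kappa)u}_j\le C\sum_je_j(\|\h\|^2+\delta_j^2)^{1/2},\\
c_*\delta_j^2\le\av{\omega}_j\delta_j^2\le\av{\eps+\kappa-\omega\x^\top\h}_j\,\delta_j\le C(e_j+\|\h\|)|\delta_j| .
\end{gather*}
By the Cauchy--Schwarz inequality, the first line gives
$$
\|\h\|^2\le\frac CT\sum_je_j^2=O_p(n_0^{-1}).
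$$
With $\rho_j=e_j+\|\h\|$, the second line and \eqref{eq:e} then give
\begin{equation}\label{eq:rho}
|\delta_j|\le C\rho_j,\qquad\max_j\rho_j=o_p(1),\qquad\frac1T\sum_j\rho_j^4=O_p(n_0^{-2}).
\end{equation}
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Put $B_j=\av{b''}_j$ and $D_j=\av{b'''}_j$, the derivatives being taken at the true $\theta_i$. Center the covariates by
$$
\z_i=\x_i-\av{b''\x}_j/B_j\quad(i\in\cI_j),
$$
so that $\av{b''\z}_j=\mathbf0$ and $\av{b''\z\x^\top}_j=\av{b''\z\z^\top}_j=:\J_j$. On $\cE_n$ we have $\|\z_i\|\le C(1+\|\x_i\|)$ and $\J_j\succeq c_*\mathbf I$.

By Theorem~\ref{thm:cons} and \eqref{eq:rho}, with probability tending to one $\cE_n$ holds, $\max_j\rho_j\le1$, and the estimator is an interior point. The derivatives \eqref{eq:score} then vanish, and so
\begin{equation}\label{eq:eqs}
\av{r}_j=0\quad(1\le j\le T),\qquad\sum_j\av{r\z}_j=\mathbf0 .
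\end{equation}

\medskip
\noindent\emph{Step 1: one window.}
This step is deterministic and takes place on the event just described. Drop the index $j$, and set
$$
t=\av{\eps}/B,\qquad q=\delta^2-\tau/B,\qquad R=\rho^4+\rho\|\h\| .
$$
Each of $t$, $\delta$, $\|\h\|$ and $\sqrt\tau$ is $O(\rho)$. Apply Taylor's formula, moving first the intercept and then $\bb$. Along the way, the denominator of $\kappa_i$ is at least $c_*$ and its derivatives of order at most two are bounded. With $\gamma_i=b_i^{(4)}/B-b_i'''D/B^2$, we get
\begin{align*}
b'(\theta_i+u_i)&=b_i'+b_i''u_i+\tfrac12b_i'''\delta^2+\tfrac16b_i^{(4)}\delta^3+O\bigl(M_i(\delta^4+|\delta|\|\h\|+\|\h\|^2)\bigr),\\
2\kappa_i/\tau&=b_i'''/B+\gamma_i\delta+O\bigl(M_i(\delta^2+\|\h\|)\bigr).
\end{align*}
Therefore
\begin{equation}\label{eq:taylor}
r_i=\eps_i-b_i''(\x_i^\top\h+\delta)-\tfrac12b_i'''q-\tfrac16b_i^{(4)}\delta^3+\tfrac12\gamma_i\tau\delta+O(M_iR).
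\end{equation}
Averaging \eqref{eq:taylor} turns the equation $\av{r}=0$ into
\begin{equation}\label{eq:t}
t=\delta+\frac{D}{2B}\,q+O(\rho^3+\|\h\|).
\end{equation}
In particular $t-\delta=O(\rho^2+\|\h\|)$, so
\begin{equation}\label{eq:odd}
\delta^3=t^3+O(R),\qquad\tau\delta=\tau t+O(R).
\end{equation}
Squaring \eqref{eq:t} gives $t^2=\delta^2+(D/B)\,\delta q+O(R)$. By \eqref{eq:odd}, this says
\begin{equation}\label{eq:q}
q=\Bigl(t^2-\frac\tau B\Bigr)-\frac DB\Bigl(t^3-\frac{\tau t}B\Bigr)+O(R).
\end{equation}
Now multiply \eqref{eq:taylor} by $\z_i$ and average. The term $\av{b''\z}\delta$ vanishes, and \eqref{eq:odd} and \eqref{eq:q} remove every other occurrence of $\delta$. Restoring the index, we obtain
\begin{equation}\label{eq:window}
\av{r\z}_j=\av{\eps\z}_j-\J_j\h+\Q_j+O(R_j),
\end{equation}
where
$$
\Q_j=\mathbf g_{1j}(t_j^2-\tau/B_j)+\mathbf g_{2j}\,t_j^3+\mathbf g_{3j}\,\tau t_j
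$$
and the vectors $\mathbf g_{1j},\mathbf g_{2j},\mathbf g_{3j}$ are functions of $\X$ alone, bounded by $C$ on $\cE_n$.

\medskip
\noindent\emph{Step 2: the sum over windows.}
Given $\X$, the $\eps_i$ are independent, with first three cumulants $0$, $\sigma^2b_i''$ and $\sigma^4b_i'''$. Hence
$$
\E[t_j\mid\X]=0,\qquad\E[t_j^2\mid\X]=\tau/B_j,\qquad\E[t_j^3\mid\X]=\tau^2D_j/B_j^3 .
$$
On $\cE_n$ it follows that $\E[\Q_j\mid\X]=O(n_0^{-2})$, and also $\|\Q_j\|\le C(e_j^2+e_j^3)$. The $\Q_j$ are independent given $\X$, so \eqref{eq:e} yields
$$
\E\Bigl[\mathbf 1_{\cE_n}\Bigl\|\frac1T\sum_j\Q_j\Bigr\|^2\Bigr]=O\Bigl(\frac1{n_0^4}+\frac1{Tn_0^2}\Bigr)=o\Bigl(\frac1n\Bigr).
$$
By \eqref{eq:rho}, $T^{-1}\sum_jR_j=o_p(n^{-1/2})+o_p(1)\|\h\|$. Average \eqref{eq:window} over $j$ and use \eqref{eq:eqs}. With $\bar\J=T^{-1}\sum_j\J_j$, the result is
\begin{equation}\label{eq:linear}
\bar\J\sqrt n\,\h=\frac1{\sqrt n}\sum_{i=1}^n\eps_i\z_i+o_p(1)\bigl(1+\sqrt n\|\h\|\bigr).
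\end{equation}

\medskip
\noindent\emph{Step 3: the limit.}
We have $\J_j=\av{b''\x\x^\top}_j-\av{b''\x}_j\av{b''\x}_j^\top/\av{b''}_j$. By Lemma~\ref{lem:blocks}, each average here differs from its expectation by $o_p(1)$, uniformly in $j$. The expectations are bounded, and that of the denominator is at least $\E\lambda_1>0$. Thus $\bar\J\xrightarrow{P}\J$, and $\J\succeq c_*\mathbf I$.

Given $\X$, the normalized sum in \eqref{eq:linear} has independent centered terms and covariance $\sigma^2\bar\J$. By Lemma~\ref{lem:design},
$$
n^{-3/2}\sum_i\E\bigl[\|\eps_i\z_i\|^3\mid\X\bigr]\xrightarrow{P}0 .
$$
Apply Lyapunov's theorem conditionally, along subsequences on which the last two limits hold almost surely, and take expectations of the characteristic functions. This shows that the normalized sum converges in law to $\mathcal N(\mathbf0,\sigma^2\J)$. Now \eqref{eq:linear} gives first $\sqrt n\,\h=O_p(1)$, and then $\sqrt n\,\h\xrightarrow{d}\mathcal N(\mathbf0,\sigma^2\J^{-1})$.
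\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Take any $\eta>0$ with $[\underline{\beta}_0-\eta,\overline{\beta}_0+\eta]\subset\cA$, and put $\xi_i^\pm=y_i-b'(\theta_i\pm\eta)$. Then
$$
|\xi_i^\pm|\le|\eps_i|+\eta M_i,\qquad\E\xi_i^+\le-\eta\,\E\lambda_1,\qquad\E\xi_i^-\ge\eta\,\E\lambda_1 .
$$
By Lemma~\ref{lem:blocks}, with probability tending to one the $\xi_i^+$ have a negative sum and the $\xi_i^-$ a positive sum over every block. We may also assume $\max_i|\x_i^\top\h|\le\eta$, because Theorem~\ref{thm:cons} gives
$$
\max_i|\x_i^\top\h|\le\Bigl(\sum_i\|\x_i\|^8\Bigr)^{1/8}\|\h\|=O_p(n^{1/8}n_0^{-1/2})=o_p(1).
$$
Let $\nu_l^-$ and $\nu_l^+$ be the smallest and largest true intercepts in block $l$. Since $b'$ is increasing,
$$
S_l(\nu_l^++2\eta)\le\sum_{i=l}^{l+w-1}\xi_i^+<0<\sum_{i=l}^{l+w-1}\xi_i^-\le S_l(\nu_l^--2\eta).
$$
So every $\hat\alpha_l$ exists and lies in $(\nu_l^--2\eta,\nu_l^++2\eta)$. All the $\nu_l^\pm$ belong to $[\underline{\beta}_0,\overline{\beta}_0]$. By Assumption~\ref{as:w}, some block has $\nu_l^-=\overline{\beta}_0$ and some block has $\nu_l^+=\underline{\beta}_0$. Both estimated bounds are therefore within $2\eta$ of their targets.
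\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We give $b''$ peaks so tall that the penalty outweighs the likelihood. Let $N_1=1$, $N_{s+1}=\exp(N_s^3)$, and
$$
b(\theta)=\frac{\theta^2}2+\sum_{s\ge1}\log\bigl(1+e^{N_s(\theta-s)}\bigr).
$$
The series converges for every $\theta$. Up to a constant, $b$ is the cumulant generating function of $Z+\sum_sN_s\zeta_s$, where $Z$ is standard normal, $\zeta_s$ is Bernoulli with odds $e^{-sN_s}$, and all are independent. Thus $b$ defines a family \eqref{eq:family} with $\sigma^2=1$ and $b''\ge1$. Take $x\sim\mathcal N(0,1)$ and $\cB=[-1,1]$, and let the true coefficient and all the intercepts be zero. Then $\J=b''(0)$.

Let $K=\lfloor\max_i|x_i|\rfloor$ and $N=N_{K-1}$. Since $K^2/(2\log n)\xrightarrow{P}1$, we have $K/N\xrightarrow{P}0$ and $n\le N$ with probability tending to one. The $y_i$ are i.i.d., so we may also assume $\sum_i|y_i|\le Cn$. The $s$th summand of $b''$ is at most $N_s^2e^{-N_s|\theta-s|}$, and equals $N_s^2/4$ at $\theta=s$. Summing the series for $b$ and $b''$ gives
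$$
0\le b\le CKN\ \text{ on }[-K,K],\qquad b''\le CN^2\ \text{ on }(-\infty,K-1],\qquad b''(K)\ge\tfrac14e^{2N^3}.
$$
If $|\beta|\le1/2$ and $K$ is large, every linear predictor lies in $[1-K,K-1]$, and hence $\tilde l(\beta,\ba)\le CKN^2$ for all $\ba\in\cA^T$. Now take $\ba=\mathbf0$ and $\beta=K/x_{i^*}\in\cB$, where $i^*$ maximizes $|x_i|$. Every linear predictor lies in $[-K,K]$, and one of them equals $K$. All the penalty terms are nonnegative, and one is at least $N^3-\frac12\log(4n_0)$. So $\tilde l\ge N^3-CKN^2$ at this point. With probability tending to one, every global maximizer therefore has $|\beta|>1/2$.
\end{proof}

\end{document}
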